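# Sublinear-Time Level-Set Methods: Finite-Sum Constraints at the Cost of Checking Them

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex optimization in which the objective and $m$ constraints are averages of losses of a linear predictor in $\mathbb R^d$. Checking by sampling that a point satisfies a constraint with slack $s$ takes about $s^{-2}$ samples. Let $V_\varepsilon$ be the least total checking cost of a feasible $\varepsilon$-optimal point. We give a level-set method that follows a feasible path and, for a fixed Slater margin, finds such a point in time $\tilde O(d/\varepsilon^2+V_\varepsilon)$. It needs no knowledge of the slacks. Its time is independent of the number of data points and is at most $\tilde O((m+d)/\varepsilon^2)$. The first term is necessary in the worst case, and the second is necessary for every choice of objective and constraint functions. For smooth losses on the simplex, we evaluate the level function at the cost of checking a primal and a dual solution. This determines, up to logarithmic factors, the sample complexity of finding the value and an approximate equilibrium of every zero-sum game with noisy entries.

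## 1. Introduction

Many learning tasks minimize one empirical risk while holding others below prescribed levels (Rigollet & Tong, 2011; Mahdavi et al., 2013). We study the formulation of Lin et al. (2018),

$$f^*:=\min_{x\in\mathcal X}f_0(x)\quad\text{s.t.}\quad f_i(x)\le r_i,\quad i=1,\dots,m,\tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is compact and convex, and

$$f_i(x)=\frac1{n_i}\sum_{j=1}^{n_i}\phi_{ij}(\xi_{ij}^\top x),\qquad n:=\sum_{i=0}^m n_i.\tag{2}$$

A point is *$\varepsilon$-optimal* if $f_0(x)\le f^*+\varepsilon$. It is *$\varepsilon$-feasible* if $f_i(x)\le r_i+\varepsilon$ for all $i\ge1$.

An example is Neyman-Pearson classification with many subpopulations. Here $f_0$ is a surrogate for the type-II error, and $f_i$ is a surrogate for the type-I error on subpopulation $i$. Often only a few constraints are close to binding, but one does not know which.

Lin et al. (2018) find a feasible $\varepsilon$-optimal point in time $\tilde O(nd+(n+d)/\varepsilon^2)$, with problem-dependent constants suppressed. Stochastic gradient methods avoid the dependence on $n$ but take time $\tilde O(md/\varepsilon^2)$. Both bounds charge every constraint in full.

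We ask what a constraint really has to cost. For a vector $s$, let $V(s):=\sum_i s_i^{-2}$ if all entries are positive, and $V(s):=\infty$ otherwise. This is the order of the number of samples needed to confirm that a given point with slacks $s$ is feasible. The least checking cost of an acceptable answer is

$$V_\varepsilon:=\min\big\{V\big(r_1-f_1(x),\dots,r_m-f_m(x)\big):\ x\in\mathcal X,\ f_0(x)\le f^*+\varepsilon\big\}.\tag{3}$$

We use the following assumptions.

**Assumption 1.** *Some $x\in\mathcal X$ satisfies $f_i(x)\le r_i-\rho$ for all $i\ge1$, where $\rho\in(0,4]$.*

**Assumption 2.** *Each $\phi_{ij}:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz, $|\phi_{ij}(0)|\le1$, and $|r_i|\le2$. In addition, one of the following holds.*

*(a) $\|\xi_{ij}\|_2\le1$, and $\mathcal X$ lies in the Euclidean unit ball and admits projection in time $\tilde O(d)$.*

*(b) $\|\xi_{ij}\|_\infty\le1$, $\mathcal X$ is the probability simplex, and each $\phi_{ij}'$ is 1-Lipschitz.*

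Case (a) includes the hinge loss. Both cases include the logistic and smoothed hinge losses. Case (b) covers the $\ell_1$-ball after each feature is duplicated with the opposite sign.

We charge one unit for an arithmetic operation, a random draw, reading one entry of $\xi_{ij}$, or evaluating $\phi_{ij}$ or a subgradient $\phi'_{ij}$. A data point is *touched* if its loss or any of its entries is accessed. In our bounds, $\tilde O$ hides polylogarithmic factors in $m$, $d$, the inverse accuracies and the inverse failure probability $1/\delta$. It hides no dependence on $n$. Throughout, $\varepsilon,\delta\in(0,1)$.

**Contributions.** Let $\gamma_\varepsilon$ be the largest slack attainable simultaneously in all constraints and in $f_0\le f^*+\varepsilon$. It satisfies $\rho\varepsilon/8\le\gamma_\varepsilon\le\varepsilon$.

- Under Assumption 2(a), we find a feasible $\varepsilon$-optimal point along a feasible path in time $\tilde O(d/\gamma_\varepsilon^2+V_\varepsilon)$, touching $\tilde O(\varepsilon^{-2}+V_\varepsilon)$ data points (Theorem 1). If $\rho$ is constant and all but $k$ constraints have constant slack at an optimum, the time is $\tilde O(m+(d+k)/\varepsilon^2)$.
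- Under Assumption 2(b), we compute upper and lower bounds and an affine minorant of the level function. Each feature, like each constraint, is charged only according to its slack (Theorem 2).
- We show that $V_\varepsilon$ is necessary for every collection of functions $f_i$, and that $d/\gamma_\varepsilon^2$ is necessary in the worst case. Theorem 2 is tight for every matrix game with noisy entries (Theorem 3).

## 2. A Feasible Level-Set Method

For a level $r$, define the slack vector

$$s(r;x):=\big(r-f_0(x),\ r_1-f_1(x),\ \dots,\ r_m-f_m(x)\big).$$

The level function (Lemaréchal et al., 1995) is $H(r):=\min_{x\in\mathcal X}\mathcal P(r;x)$, where $\mathcal P(r;x):=-\min_i s_i(r;x)$. We measure the difficulty of a level by

$$\gamma(r):=\max\{-H(r),0\},\qquad \mathcal V(r):=\min_{x\in\mathcal X}V(s(r;x)).$$

Thus $\gamma_\varepsilon=\gamma(f^*+\varepsilon)$. Inequalities between vectors are entrywise, and $\mathbf 1$ is the all-ones vector.

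**Lemma 1.** *Under Assumption 1, let $f^*<r'\le r$ and $\tau=(r'-f^*)/(r-f^*)$. Then*

*(a) $0<\tau\gamma(r)\le\gamma(r')\le\gamma(r)\le r-f^*$, and $\gamma_\varepsilon\ge\rho\varepsilon/8$;*

*(b) $\mathcal V(r)\le\mathcal V(r')\le\mathcal V(r)/\tau^2$;*

*(c) $\gamma(r)^{-2}\le\mathcal V(r)\le(m+1)\gamma(r)^{-2}$;*

*(d) $V_\varepsilon\le\mathcal V(f^*+\varepsilon)\le4(\varepsilon^{-2}+V_\varepsilon)$.*

The difficulty therefore grows by only a constant factor when the distance to $f^*$ shrinks by a constant factor. If a trial level exceeds the resulting budget, we learn a lower bound on $f^*$. This motivates an oracle that accepts a budget.

**Definition 1.** *A **slack oracle** $\mathcal A(r,\gamma_0,V_0)$ takes $r\in[-2,4]$, $\gamma_0\in[0,6]$ and $V_0\in(0,\infty]$. It may fail or return a pair $(x,\sigma)$ with $x\in\mathcal X$. For an absolute constant $K$:*

1. *A returned pair satisfies $s(r;x)\ge\sigma>0$, $\min_i\sigma_i\ge\gamma(r)/K$ and $V(\sigma)\le K\mathcal V(r)$.*
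2. *It returns a pair whenever $r>f^*$, $\gamma(r)\ge\gamma_0$ and $\mathcal V(r)\le V_0$.*
3. *With $\bar\gamma=\max\{\gamma_0,\gamma(r)\}$ and $\bar V=\min\{V_0,\mathcal V(r)\}$, it takes time $\tilde O(m+d/\bar\gamma^2+\bar V)$ and touches $\tilde O(\bar\gamma^{-2}+\bar V)$ data points.*

**Algorithm 1** Feasible level-set method

Set $l=-2$ and $u=4$. Repeat the following, with $\Delta:=u-l$.

1. Compute $(x,\sigma)=\mathcal A(u,0,\infty)$. If $\Delta\le\varepsilon$, return $x$.
2. Call $\mathcal A\big(u-\Delta/2,\ \min_i\sigma_i/3,\ 9V(\sigma)\big)$.
3. If it returns a pair, set $u\leftarrow u-\Delta/4$. Otherwise set $l\leftarrow l+\Delta/4$.

**Proposition 1.** *Under Assumptions 1 and 2(a), Algorithm 1 with a slack oracle generates only strictly feasible points and returns an $\varepsilon$-optimal one. It takes time $\tilde O(d/\gamma_\varepsilon^2+V_\varepsilon)$ and touches $\tilde O(\varepsilon^{-2}+V_\varepsilon)$ data points.*

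Both statements are proved in Appendix A.

## 3. Oracles for the Level-Set Method

### 3.1. Challenges with Sampling the Constraints

**Cost of one sample.** Evaluating a loss takes time $d$. Estimating the inner product from a few entries is cheaper, but the loss is nonlinear, so the result is biased.

**Choice of sampling rates.** The right rate for a constraint depends on its slack at a point that has not yet been found. Following the current slack is unsafe, because errors made while a slack is large remain after it has become small.

We remove most of the bias by multilevel sampling. To choose the rates, we divide the computation into runs. Within a run the rates are fixed, and a barrier prevents any tracked slack from falling by more than a constant factor. The barrier also contains the checking cost $V$, so each run seeks a point that makes the next run cheap.

### 3.2. Probing a Slack in Logarithmic Time

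**Lemma 2.** *Let $\varphi$ be 1-Lipschitz with $|\varphi(0)|\le1$. Let $Z_1,Z_2,\dots$ be i.i.d. with mean $z$ and $\mathbb EZ_1^2\le1$, and let $\bar Z_J$ be the mean of the first $2^J$. Fix an integer $\Lambda\ge1$, independently draw $J\ge1$ with probability $2^{-J}$, and put*

$$Y=\varphi(Z_1)+\mathbb 1\{J\le\Lambda\}\,2^J\big(\varphi(\bar Z_J)-\varphi(\bar Z_{J-1})\big).$$

*Then $|\mathbb EY-\varphi(z)|\le2^{-\Lambda/2}$ and $\mathbb EY^2\le8+2\Lambda$. Computing $Y$ uses at most $2^\Lambda$ samples, and at most $\Lambda+1$ in expectation.*

The proof is in Appendix B. A *probe* of a number $s$ at accuracy $\alpha\le1$ is a random variable $Y$ with

$$|\mathbb EY-s|\le\alpha,\qquad \mathbb EY^2\le v:=C\log_2(2/\alpha),$$

where $C\ge1$ is a sufficiently large absolute constant.

Under Assumption 2(a), we probe $s_i(r;x)$ as follows. Draw $j$ uniformly. Generate each $Z$ by drawing $k$ with probability $x_k^2/\|x\|_2^2$ and setting $Z=(\xi_{ij})_k\|x\|_2^2/x_k$, or $Z=0$ if $x=0$. Then $\mathbb EZ=\xi_{ij}^\top x$ and $\mathbb EZ^2\le1$. Apply Lemma 2 to $\phi_{ij}$ with $\Lambda=\lceil2\log_2(2/\alpha)\rceil$, and subtract the result from $r_i$, where $r_0:=r$. One sampling table, built in time $O(d)$, serves all probes at $x$.

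### 3.3. Tracking Each Slack at Its Own Scale

Let $s:\mathcal Z\to\mathbb R^M$ be an entrywise concave map on a convex set. A *state* is a triple $(\bar z,\sigma,\theta)$ with $\bar z\in\mathcal Z$, $0<\theta\le8$ and

$$s(\bar z)+\theta\mathbf 1\ \ge\ \sigma\ \ge\ \theta\mathbf 1/8.\tag{4}$$

So $\sigma$ bounds the slacks from below after all constraints are relaxed by $\theta$. A run from this state uses the potential

$$\Phi(S):=\frac{V(S)}{V(\sigma)}+\sum_i\Big(\frac{\sigma_i}{2S_i}\Big)^q,\qquad q:=\lceil\log_2M\rceil+2.$$

For the $N$th run of the whole computation, set

$$\lambda=\ln\frac{2N^2(M+3)}{\delta},\quad \kappa=\frac1{200q\lambda},\quad \alpha=\frac{\kappa\theta}8,\quad T=\Big\lceil\frac v{\alpha^2}\Big\rceil,\quad p_i=\frac{v}{T\kappa^2\sigma_i^2}\le1.$$

Algorithm 2 publishes weights, and a *player*, specified later, responds with a vector whose entries can be probed.

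**Algorithm 2** Track$(\sigma,\theta)$

Set $S^{(0)}=\sigma$. For $t=1,\dots,T$:

1. Publish $w^{(t)}=-\nabla\Phi(S^{(t-1)})$. The player chooses $s^{(t)}\in\mathbb R^M$.
2. For each $i$ independently, with probability $p_i$, draw a fresh probe $Y$ of $s_i^{(t)}$ at accuracy $\alpha$ and let $\eta_i$ be $Y/(Tp_i\sigma_i)$ clipped to $[-\kappa,\kappa]$. Otherwise let $\eta_i=0$.
3. Set $S_i^{(t)}=S_i^{(t-1)}+\sigma_i\eta_i$. Abort if $\Phi(S^{(t)})>4$.

Whenever $\Phi(S)\le4$, the positive vector $w=-\nabla\Phi(S)$ satisfies $w^\top S\le q\Phi(S)\le4q$, and

$$S\ge\sigma/4,\qquad w^\top\sigma\le16q,\qquad \|w\|_1\le W:=128q/\theta.\tag{5}$$

**Lemma 3.** *With probability at least $1-(M+2)e^{-\lambda}$, every executed step $t$ satisfies*

$$\sigma+\frac1T\sum_{\tau\le t}s^{(\tau)}\ \ge\ S^{(t)}-\frac\sigma8,\tag{6}$$

$$\Phi(S^{(t)})\ \le\ 2-\frac1T\sum_{\tau\le t}w^{(\tau)\top}s^{(\tau)},\tag{7}$$

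*and the run, including its probes but excluding the player's work, takes time $\tilde O(M+\theta^{-2}+V(\sigma))$.*

Suppose a run with $s^{(t)}=s(z^{(t)})$ completes without aborting. Let $t^\circ\in\{0,\dots,T-1\}$ minimize $V(S^{(t)})$, and define

$$\hat z_t=\frac{\bar z+\frac1T\sum_{\tau\le t}z^{(\tau)}}{1+t/T},\qquad \bar z^+=\frac{\hat z_T+\hat z_{t^\circ}}2,\qquad \sigma^+=\frac{S^{(t^\circ)}+\theta\mathbf 1}8,\qquad \theta^+=\frac78\theta.\tag{8}$$

**Lemma 4.** *If (6) holds, then $(\bar z^+,\sigma^+,\theta^+)$ is a state. If also $\frac1T\sum_{t}w^{(t)\top}s^*\le R$ for a vector $s^*>0$, then*

$$V(\sigma^+)\le V(\sigma)^{2/3}\big(2^{18}R^2\,V(s^*)\big)^{1/3}.\tag{9}$$

Both lemmas are proved in Appendix C. Inequality (9) is the central estimate. The cost of the next run is at most a geometric mean of the current cost and a multiple of $V(s^*)$. Constant-factor losses therefore do not accumulate as $\theta$ decreases. The algorithm never needs to know $s^*$.

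### 3.4. Overall Complexity of the Level-Set Method

Under Assumption 2(a), take $\mathcal Z=\mathcal X$, $M=m+1$ and $s=s(r;\cdot)$. The player starts each run at any $x^{(1)}\in\mathcal X$. At step $t$ it plays $x^{(t)}$, draws $i$ with probability $w_i^{(t)}/\|w^{(t)}\|_1$ and $j$ uniformly, and sets

$$G^{(t)}=\frac{\|w^{(t)}\|_1}{W}\,\phi'_{ij}(\xi_{ij}^\top x^{(t)})\,\xi_{ij},\qquad x^{(t+1)}=\operatorname{Proj}_{\mathcal X}\big(x^{(t)}-G^{(t)}/\sqrt T\big).\tag{10}$$

**Algorithm 3** $\mathcal A(r,\gamma_0,V_0)$

Choose any $\bar x\in\mathcal X$ and set $\sigma=\mathbf 1$, $\theta=8$. Repeat:

1. Fail if $\theta<7\gamma_0/8$ or $V(\sigma)>2^{22}V_0$.
2. Run Track$(\sigma,\theta)$ with $s^{(t)}=s(r;x^{(t)})-\theta\mathbf 1$. If it completes, return $\big(\frac12\bar x+\frac1{2T}\sum_tx^{(t)},\ \sigma/16\big)$.
3. Run Track$(\sigma,\theta)$ with $s^{(t)}=s(r;x^{(t)})$. If it aborts, fail. Otherwise update $(\bar x,\sigma,\theta)$ by (8).

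**Theorem 1.** *Suppose Assumptions 1 and 2(a) hold. With probability at least $1-\delta$, all calls to Algorithm 3 satisfy Definition 1. On this event, Algorithm 1 generates only strictly feasible points and returns an $\varepsilon$-optimal one in time*

$$\tilde O\Big(\frac d{\gamma_\varepsilon^2}+V_\varepsilon\Big)\ \le\ \tilde O\Big(\frac{m+d}{\gamma_\varepsilon^2}\Big),$$

*touching $\tilde O(\varepsilon^{-2}+V_\varepsilon)$ data points. It needs no knowledge of $f^*$, $\rho$, $\gamma_\varepsilon$, $V_\varepsilon$ or a feasible point.*

**Corollary 1.** *Under Assumption 2(a), each of the following holds with probability at least $1-\delta$.*

*(a) If (1) is feasible, an $\varepsilon$-optimal and $\varepsilon$-feasible point can be found in time $\tilde O((m+d)/\varepsilon^2)$.*

*(b) Let $x^*$ minimize $\max_if_i$, and let $\Delta_i=\max_{i'}f_{i'}(x^*)-f_i(x^*)$. An $\varepsilon$-minimizer of $\max_if_i$ can be found in time $\tilde O\big(d/\varepsilon^2+\sum_i(\varepsilon+\Delta_i)^{-2}\big)$, touching $\tilde O\big(\sum_i(\varepsilon+\Delta_i)^{-2}\big)$ data points.*

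*(c) The bounds on data points in Theorem 1 and in (b) remain valid as sample bounds when each $f_i$ is an expectation of arbitrary convex 1-Lipschitz functions with values in $[-2,2]$.*

The proofs are in Appendix D.

### 3.5. An Affine-Minorant Oracle on the Simplex

Under Assumption 2(b), the term $d/\varepsilon^2$ can also be replaced by a checking cost. Fix $r\in[-2,4]$ and write $g(x)=-s(r;x)$ and $H=H(r)$. For a probability vector $y\in\mathbb R^{m+1}$, let

$$F(x,y)=y^\top g(x),\qquad \mathcal D(y)=\min_{x\in\mathcal X}F(x,y).$$

Call $b\in\mathbb R^d$ a *minorant for $y$* if $b^\top x\le F(x,y)$ on $\mathcal X$. The primal and dual checking costs are

$$V^P_\varepsilon=\min_{x\in\mathcal X}V\big((H+\varepsilon)\mathbf 1-g(x)\big),\qquad V^D_\varepsilon=\min_{y,\ b\text{ a minorant for }y}V\big(b-(H-\varepsilon)\mathbf 1\big).$$

They satisfy $\varepsilon^{-2}\le V_\varepsilon^P\le(m+1)/\varepsilon^2$ and $V_\varepsilon^D\le d/\varepsilon^2$.

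The method tracks all $m+1$ functions and all $d$ features together. Its player takes $y$ and $x$ to be the two normalized blocks of the published weights. Appendix E gives the details.

**Theorem 2.** *Under Assumption 2(b), with probability at least $1-\delta$, one can compute in time $\tilde O(V^P_\varepsilon+V^D_\varepsilon)$ vectors $x,y$ and numbers $L,U$ such that*

$$L\le\mathcal D(y)\le H\le\mathcal P(r;x)\le U\le L+\varepsilon.\tag{11}$$

It follows that $H(r')\ge L-y_0(r'-r)$ for all $r'$. The output thus supplies the bounds and the affine minorant used by Aravkin et al. (2016) and Lin et al. (2018).

The theorem is informative even when $m=0$. For $\ell_1$-constrained logistic regression it gives time $\tilde O\big(\sum_k(\varepsilon+\Delta_k')^{-2}\big)$. Here $\Delta_k'$ is the excess of the $k$th partial derivative over the smallest one, at a minimizer in the simplex representation.

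## 4. Lower Bounds

Call an algorithm for (1) *reliable* if it has two properties on inputs satisfying Assumption 2(a). It returns an infeasible point with probability at most $0.1$. When Assumption 1 also holds, it returns a feasible $\varepsilon$-optimal point with probability at least $0.9$. Our method is reliable for $\delta\le0.1$, because the proof that its outputs are feasible does not use Assumption 1.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold.*

*(a) Fix any instance satisfying Assumptions 1 and 2(a) with $|\phi_{ij}(0)|\le1/2$. For every reliable algorithm, there is a data set defining the same functions $f_0,\dots,f_m$ on which it touches at least $cV_\varepsilon-m$ data points in expectation.*

*(b) Fix any $A\in[-\frac12,\frac12]^{(m+1)\times d}$. Suppose an algorithm achieves (11) with probability at least $0.9$ on all inputs satisfying Assumption 2(b). Then there is a data set with $g(x)=Ax$ on which it reads at least $c(V^P_\varepsilon+V^D_\varepsilon)-(m+d+1)$ entries in expectation.*

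*(c) Let $d\ge2$, and let $\beta\in(0,\frac12]$ and $\varepsilon\le\frac1{100}$ be rational. Every reliable algorithm reads at least $cd/\gamma_\varepsilon^2$ entries in expectation on some instance with $m=1$ and $\gamma_\varepsilon=\beta\varepsilon/(1+\beta)$.*

The proof is in Appendix F. Parts (a) and (b) apply even to an algorithm designed for the given functions, which knows a solution in advance and only has to check it.

## 5. Discussion and Related Work

Sublinear-time optimization goes back to Grigoriadis & Khachiyan (1995) for matrix games and Clarkson et al. (2012) for linear classification. In our notation, both take time $\tilde O((m+d)/\varepsilon^2)$ with one linear function per constraint. Hazan et al. (2011) treat support vector machines. Corollary 1(a) obtains this time for arbitrary finite-sum constraints of the form (2). Theorem 2 and Corollary 1(b) also improve the two classical bounds in their own settings, since a row with slack $\Delta$ costs $(\varepsilon+\Delta)^{-2}$ instead of $\varepsilon^{-2}$.

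Stochastic methods for expectation constraints include Lan & Zhou (2016), Yu et al. (2017) and the feasible level-set method of Lin et al. (2020). Cotter et al. (2016) reduce the number of constraint checks by learning a distribution over constraints. For group distributionally robust optimization, the minimax sample complexity is $\tilde\Theta(m/\varepsilon^2)$ (Soma et al., 2022). Nguyen et al. (2025) improve it when, at every point of the domain, a few groups exceed the others by a fixed gap. Corollary 1(b) uses only the gaps at one minimizer, and its sample bound is dimension-free.

Sums of inverse squared gaps are familiar from best-arm identification (Mannor & Tsitsiklis, 2004). For noisy games, Maiti et al. (2023) give instance-dependent bounds when one player has two actions, and Maiti et al. (2024) treat pure equilibria. Ito et al. (2025) prove gap-dependent regret bounds for general games, which translate into order $1/(\varepsilon\Delta)$ samples for an action with gap $\Delta$. Theorems 2 and 3(b) give matching bounds for arbitrary games when the value is part of the output.

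Several ingredients come from earlier work:

- Coordinate sampling, clipping and the projected-gradient player follow Clarkson et al. (2012).
- Lemma 2 is the randomized multilevel estimator of Blanchet & Glynn (2015), which Carmon & Hausler (2022) use for robust optimization.
- The player in Theorem 2 is potential-based regret matching (Cesa-Bianchi & Lugosi, 2003). Separate scales for different coordinates appear in Bubeck et al. (2017).
- The lower bounds use the standard change-of-measure method for bandits (Kaufmann et al., 2016).

The new elements are the inclusion of the sampling cost in the potential, the restart estimate (9), and the budgeted search over levels.

The results have limits. The guarantees hold with high probability, whereas Lin et al. (2018) certify their output with certainty. The lower bounds hold for every collection of functions, but not for every data set representing them. In particular, at high accuracy it is cheaper to read all the data, and variance-reduced or accelerated methods can then be faster (Carmon et al., 2019; 2024; Gharehmohammadlou & Boob, 2026; Karmarkar et al., 2026).

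## 6. Conclusion

We gave a feasible level-set method whose running time is independent of the data size. Beyond its gradient steps, it pays for the constraints only what checking the most easily checked solution would cost, and this payment is unavoidable. On the simplex, the same principle applies to the features. We leave open whether Theorem 2 extends to nonsmooth losses.

## References

Aravkin, A., Burke, J., Drusvyatskiy, D., Friedlander, M., and Roy, S. Level-set methods for convex optimization. arXiv:1602.01506, 2016.

Blanchet, J. and Glynn, P. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

Bubeck, S., Devanur, N., Huang, Z., and Niazadeh, R. Online auctions and multi-scale online learning. *EC*, 2017.

Carmon, Y. and Hausler, D. Distributionally robust optimization via ball oracle acceleration. *NeurIPS*, 2022.

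Carmon, Y., Jin, Y., Sidford, A., and Tian, K. Variance reduction for matrix games. *NeurIPS*, 2019.

Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. *SODA*, 2024.

Cesa-Bianchi, N. and Lugosi, G. Potential-based algorithms in on-line prediction and game theory. *Machine Learning*, 51, 2003.

Clarkson, K., Hazan, E., and Woodruff, D. Sublinear optimization for machine learning. *Journal of the ACM*, 59(5), 2012.

Cotter, A., Gupta, M., and Pfeifer, J. A light touch for heavily constrained SGD. *COLT*, 2016.

Freedman, D. On tail probabilities for martingales. *Annals of Probability*, 3(1), 1975.

Gharehmohammadlou, Y. and Boob, D. Variance-reduced first-order methods for finite-sum function constrained convex optimization. arXiv:2611.00317, 2026.

Grigoriadis, M. and Khachiyan, L. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 18(2), 1995.

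Hazan, E., Koren, T., and Srebro, N. Beating SGD: Learning SVMs in sublinear time. *NIPS*, 2011.

Ito, S., Luo, H., Tsuchiya, T., and Wu, Y. Instance-dependent regret bounds for learning two-player zero-sum games with bandit feedback. *COLT*, 2025.

Karmarkar, I., O'Carroll, L., and Sidford, A. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026.

Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

Lan, G. and Zhou, Z. Algorithms for stochastic optimization with expectation constraints. arXiv:1604.03887, 2016.

Lemaréchal, C., Nemirovskii, A., and Nesterov, Y. New variants of bundle methods. *Mathematical Programming*, 69, 1995.

Lin, Q., Ma, R., and Yang, T. Level-set methods for finite-sum constrained convex optimization. *ICML*, 2018.

Lin, Q., Nadarajah, S., Soheili, N., and Yang, T. A data efficient and feasible level set method for stochastic convex optimization with expectation constraints. *JMLR*, 21, 2020.

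Mahdavi, M., Yang, T., and Jin, R. Stochastic convex optimization with multiple objectives. *NIPS*, 2013.

Maiti, A., Jamieson, K., and Ratliff, L. Instance-dependent sample complexity bounds for zero-sum matrix games. *AISTATS*, 2023.

Maiti, A., Boczar, R., Jamieson, K., and Ratliff, L. Near-optimal pure exploration in matrix games: A generalization of stochastic bandits and dueling bandits. *AISTATS*, 2024.

Mannor, S. and Tsitsiklis, J. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 5, 2004.

Nguyen, Q., Mehta, N., and Guzmán, C. Beyond minimax rates in group distributionally robust optimization via a novel notion of sparsity. *ICML*, 2025.

Rigollet, P. and Tong, X. Neyman-Pearson classification, convexity and stochastic constraints. *JMLR*, 12, 2011.

Soma, T., Gatmiry, K., Gupta, S., and Jegelka, S. Near-optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669, 2022.

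Yu, H., Neely, M., and Wei, X. Online convex optimization with stochastic constraints. *NIPS*, 2017.

## Appendix A. Proofs of Lemma 1 and Proposition 1

**Lemma 1.** Let $x^*$ solve (1). The map $s$ is jointly concave and $s(f^*;x^*)\ge0$, so

$$s\big(r';\tau x+(1-\tau)x^*\big)\ge\tau s(r;x).$$

Together with monotonicity in $r$, this gives (b) and the comparisons in (a).

A point with all slacks above $r-f^*$ would be feasible with objective below $f^*$. Hence $\gamma(r)\le r-f^*$. Since $|f_0|\le2$, the point in Assumption 1 shows that $\gamma(f^*+8)\ge\rho$. The comparisons then give positivity and $\gamma_\varepsilon\ge\rho\varepsilon/8$.

Part (c) compares a sum with its largest term. The first inequality in (d) follows from the definitions. For the second, combine $\mathcal V(f^*+2\varepsilon)\le\varepsilon^{-2}+V_\varepsilon$ with (b). ∎

**Proposition 1.** We show that $l\le f^*\le u-\Delta/4$ throughout. This holds initially. It implies that the call in step 1 returns a strictly feasible point with $f_0(x)<u$.

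If the call in step 2 returns a pair, then $f^*<u-\Delta/2$, and the update preserves the invariant.

If $f^*\le l+\Delta/4$, Lemma 1 applies to $r=u$ and $r'=u-\Delta/2$ with $\tau\ge1/3$. It gives $\gamma(r')\ge\min_i\sigma_i/3$ and $\mathcal V(r')\le9V(\sigma)$, so the call cannot fail. Failure therefore implies $f^*>l+\Delta/4$, and the invariant is again preserved.

Each iteration multiplies $\Delta$ by $3/4$. After $O(\log(2/\varepsilon))$ iterations the method stops, with $f_0(x)<u\le f^*+\varepsilon$.

Always $\Delta\ge3\varepsilon/4$, so $u-f^*\ge3\varepsilon/16$. By Lemma 1 and Property 1, every call has

$$\bar\gamma=\Omega(\gamma_\varepsilon),\qquad \bar V=O(\mathcal V(f^*+\varepsilon)).$$

Slacks are at most 6, so $m=O(\mathcal V(f^*+\varepsilon))$. The stated costs follow from Property 3, Lemma 1(c,d) and $\gamma_\varepsilon\le\varepsilon$. ∎

## Appendix B. Proof of Lemma 2

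Telescoping gives $\mathbb EY=\mathbb E\varphi(\bar Z_\Lambda)$. The bias is at most $\mathbb E|\bar Z_\Lambda-z|\le2^{-\Lambda/2}$.

For fixed $J$, the variable $\bar Z_J-\bar Z_{J-1}$ is half the difference of two independent means of $2^{J-1}$ samples. Its second moment is at most $2^{-J}$. The correction term in $Y$ therefore has second moment at most $\sum_{J\le\Lambda}2^{-J}4^J2^{-J}=\Lambda$. Also $\mathbb E\varphi(Z_1)^2\le4$, so $\mathbb EY^2\le8+2\Lambda$.

The expected number of samples is at most $1+\sum_{J\le\Lambda}2^{-J}2^J=\Lambda+1$. ∎

## Appendix C. Proofs of Lemmas 3 and 4

Write $\mathbb E_t$ for expectation conditional on everything before the random draws of step $t$. We set all increments to zero after an abort.

Freedman's inequality (1975) states that a martingale starting at zero, with increments at most $B$ and total conditional variance at most $A$, ever exceeds $y$ with probability at most $\exp(-y^2/(2A+2By/3))$. Since $\lambda\ge1$, it has the following consequence.

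**(F)** *If $Y_t$ is adapted, $|Y_t|\le a$ and $\mathbb E_tY_t^2\le a^2/T$, then with probability at least $1-e^{-\lambda}$,*

$$\sum_{\tau\le t}(Y_\tau-\mathbb E_\tau Y_\tau)\le3a\lambda\qquad\text{for all }t\le T.$$

**Lemma 3.** Before clipping, $\eta_i$ has second moment at most $p_iv/(Tp_i\sigma_i)^2=\kappa^2/T$. Clipping at $\kappa$ thus changes its mean by at most $\kappa/T$. The bias of the probe contributes at most $\alpha/(T\sigma_i)\le\kappa/T$. Hence

$$|\eta_i|\le\kappa,\qquad \mathbb E_t\eta_i^2\le\frac{\kappa^2}T,\qquad \Big|\mathbb E_t\eta_i-\frac{s_i^{(t)}}{T\sigma_i}\Big|\le\frac{2\kappa}T.\tag{12}$$

Apply (F) to each coordinate with $a=\kappa$. Since $2\kappa+3\kappa\lambda\le1/8$, this proves (6).

For $p\ge2$ and $|e|\le1/(4p)$, Taylor's theorem gives

$$(1+e)^{-p}\le1-pe+2p^2e^2.$$

By (5), one step changes $S_i$ by a relative amount of at most $4\kappa\le1/(4q)$. Apply the inequality to each term of $\Phi$ and use $\sigma_i/S_i\le4$. This yields

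$$\Phi(S^{(t)})-\Phi(S^{(t-1)})\le Y_t:=\sum_iw_i^{(t)}\sigma_i\big(-\eta_i+8q\eta_i^2\big).$$

Because $8q\kappa\le1$, each bracket is at most $2|\eta_i|$ in absolute value. By (5), (12) and Minkowski's inequality, (F) applies with $a=32q\kappa$. The same bounds give

$$\mathbb E_tY_t\le\big(-w^{(t)\top}s^{(t)}+48q\kappa\big)/T.$$

Now $\Phi(\sigma)=1+M2^{-q}\le5/4$ and $48q\kappa+96q\kappa\lambda\le3/4$. This proves (7).

For the running time, schedule the probes of each coordinate by geometric waiting times. The potential is separable, so a probe changes one weight and one term of each of $\Phi$ and $V$. A binary tree of partial sums supports updates and sampling in time $O(\log(M+1))$.

The expected number of probes is $T\sum_ip_i=v\kappa^{-2}V(\sigma)$. By Lemma 2, each uses $O(v)$ samples in expectation and $O(\alpha^{-2})=O(T)$ in the worst case. Over the full schedule, these sample counts are independent across pairs $(t,i)$. By a Chernoff bound, their sum is at most twice its mean plus $O(\lambda T)$, except with probability $e^{-\lambda}$. Finally, $T=\tilde O(\theta^{-2})$. ∎

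**Lemma 4.** In a completed run, $S^{(t)}-\sigma/8\ge S^{(t)}/2$ by (5). Concavity, (4) and (6) give

$$s(\hat z_t)\ge\frac{S^{(t)}/2-\theta\mathbf 1}{1+t/T},\qquad 0\le t\le T.$$

In particular, $s(\hat z_T)\ge-\theta\mathbf 1/2$ and $s(\hat z_{t^\circ})\ge S^{(t^\circ)}/4-\theta\mathbf 1$. Averaging yields

$$s(\bar z^+)\ge S^{(t^\circ)}/8-3\theta\mathbf 1/4=\sigma^+-\theta^+\mathbf 1.$$

Also $\sigma^+\ge\theta^+\mathbf 1/8$, so the new triple is a state.

For $S>0$, Hölder's inequality gives

$$V(S)=\sum_i(S_i^{-3}s_i^*)^{2/3}(s_i^*)^{-2/3}\le\Big(\sum_iS_i^{-3}s_i^*\Big)^{2/3}V(s^*)^{1/3}.$$

We have $w_i^{(t)}\ge(S_i^{(t-1)})^{-3}/V(\sigma)$, and some $t$ has $w^{(t)\top}s^*\le R$. Thus

$$V(S^{(t^\circ)})\le(RV(\sigma))^{2/3}V(s^*)^{1/3}.$$

Since $V(\sigma^+)\le64V(S^{(t^\circ)})$, inequality (9) follows. ∎

## Appendix D. Proofs of Theorem 1 and Corollary 1

**The player's regret.** Fix a comparison point $x^\circ\in\mathcal X$ before a run. By (5), $\|G^{(t)}\|_2\le1$. Projection is nonexpansive and $\mathcal X$ has diameter at most 2. Telescoping $\|x^{(t)}-x^\circ\|_2^2$ in (10) therefore gives

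$$\sum_{\tau\le t}G^{(\tau)\top}(x^{(\tau)}-x^\circ)\le3\sqrt T.$$

By convexity,

$$W\,\mathbb E_t\big[G^{(t)\top}(x^{(t)}-x^\circ)\big]\ge w^{(t)\top}\big(s(r;x^\circ)-s(r;x^{(t)})\big).$$

Apply (F) to $-G^{(t)\top}(x^{(t)}-x^\circ)$ with $a=2\sqrt T$, and use $W/\sqrt T\le W\alpha=16q\kappa$. Except with probability $e^{-\lambda}$, all executed steps satisfy

$$\frac1T\sum_{\tau\le t}w^{(\tau)\top}\big(s(r;x^\circ)-s(r;x^{(\tau)})\big)\le16q\kappa(3+6\lambda)\le1.$$

Combining this with (7) gives

$$\Phi(S^{(t)})\le3-\frac1T\sum_{\tau\le t}w^{(\tau)\top}s^*.\tag{13}$$

Here $s^*=s(r;x^\circ)-\theta\mathbf 1$ in step 2 of Algorithm 3, and $s^*=s(r;x^\circ)$ in step 3.

For step 2, choose $x^\circ$ to attain $H(r)$. For step 3, choose it to attain $\mathcal V(r)$. In the $N$th run, Lemma 3 or (13) fails with conditional probability at most $(M+3)e^{-\lambda}=\delta/(2N^2)$. These probabilities sum to less than $\delta$. We assume below that no run has such a failure.

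**Returned points are feasible.** The initial triple is a state because all slacks are at least $-4$. By Lemma 4, every later triple is a state.

Suppose step 2 completes, and let $x'=\frac1T\sum_tx^{(t)}$. Concavity, (5) and (6) give $s(r;x')\ge\theta\mathbf 1-7\sigma/8$. Averaging with $s(r;\bar x)\ge\sigma-\theta\mathbf 1$ shows that the returned point has slacks at least $\sigma/16$. In particular, a pair is returned only if $r>f^*$.

**Progress when $r>f^*$.** In step 3 we have $s^*>0$. By (13), the run does not abort, and $\frac1T\sum_tw^{(t)\top}s^*\le3$. Initially $V(\sigma)=m+1\le36\mathcal V(r)$. Induction using (9) with $R=3$ shows that every state satisfies

$$V(\sigma)\le2^{22}\mathcal V(r).$$

In step 2 we have $s^*\ge0$ as soon as $\theta\le\gamma(r)$, and (13) then shows that the run completes. Initially $\theta=8>\gamma(r)$. Every state reached therefore has $\theta\ge7\gamma(r)/8$.

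These two bounds and (4) prove Property 1 with $K=2^{30}$. They also show that step 1 never fails under the conditions of Property 2, which proves that property.

**Cost.** For any $r$, every executed run has $\theta\ge7\bar\gamma/8$ and $V(\sigma)\le2^{22}\bar V$. There are $O(\log(16/\bar\gamma))$ runs. Each step of the player costs $\tilde O(d)$, including the sampling table and running averages, and touches one data point. Also $\sigma\le14\cdot\mathbf 1$ by (4), so $M=O(V(\sigma))$. Lemma 3 now gives Property 3, and Proposition 1 completes the proof of Theorem 1. ∎

**Corollary 1.** For (a), replace each $r_i$ by $r_i+\varepsilon$. The analysis of Algorithm 3 only needs these bounds to lie in $[-2,4]$. If $r\ge f^*+\varepsilon/2$, an optimum of the original problem has all slacks at least $\varepsilon/2$. The call $\mathcal A(r,\varepsilon/2,4(m+1)/\varepsilon^2)$ then returns a pair. Bisect $[-2,4]$ down to width $\varepsilon/2$, moving the upper endpoint on success and the lower endpoint on failure. The lower endpoint stays below $f^*+\varepsilon/2$. The point obtained at the final upper endpoint is thus $\varepsilon$-optimal and $\varepsilon$-feasible.

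For (b), use $s_i(r;x)=r-f_i(x)$ for all $i$, and let $f^*=\min_x\max_if_i(x)$. The comparisons in Lemma 1(a–c) and the analyses of Algorithms 1 and 3 are unchanged. Now $\gamma(f^*+\varepsilon)=\varepsilon$ and $\mathcal V(f^*+\varepsilon)\le\sum_i(\varepsilon+\Delta_i)^{-2}$.

For (c), one sampled function value gives an unbiased probe, and one sampled subgradient replaces $\phi_{ij}'\xi_{ij}$ in (10). The structure (2) is used nowhere else. ∎

## Appendix E. Proof of Theorem 2

Let $\mathcal Z$ consist of tuples $z=(x,y,b,h)$, where $x\in\mathcal X$, $y$ is a probability vector, $b$ is a minorant for $y$, and $h\in\mathbb R$. This set is convex. With $M=m+1+d$, define

$$s(z)=\big(h\mathbf 1-g(x),\ b-h\mathbf 1\big),\qquad \pi(z)=(y,x).$$

The map $s$ is concave, and $\pi(z)^\top\mathbf 1=2$. For any two tuples, the minorant property gives

$$\pi(z)^\top s(z')+\pi(z')^\top s(z)=\big[x^\top b'-F(x,y')\big]+\big[x'^\top b-F(x',y)\big]\le0.\tag{14}$$

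**The method.** Start from any $x,y$, with $b=-6\cdot\mathbf 1$, $h=0$, $\sigma=\mathbf 1$ and $\theta=8$. This is a state because $|g_i|\le6$. While $\theta>\varepsilon/8$, run Track and apply (8).

Given $w=(w',w'')\in\mathbb R^{m+1}\times\mathbb R^d$, the player responds with $s(z)$, where

$$y=\frac{w'}{\|w'\|_1},\quad x=\frac{w''}{\|w''\|_1},\quad h=F(x,y),\quad b_k=h+\partial_{x_k}F(x,y)-x^\top\nabla_xF(x,y).$$

By convexity, $b$ is a minorant for $y$. Moreover $w^\top s(z)=0$, so by (7) no run aborts. The components $b$ and $h$ appear only in the analysis and are never computed.

**Probes.** For $k'$ drawn from $x$, the entry $(\xi_{ij})_{k'}$ has mean $\xi_{ij}^\top x$ and absolute value at most 1. Lemma 2 thus estimates $g_i(x)$ with bias at most $\alpha/2$. To probe $h-g_i(x)$, draw $i'$ from $y$ and subtract an estimate of $g_i(x)$ from one of $g_{i'}(x)$.

For the other block,

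$$b_k-h=\mathbb E\Big[\phi_{ij}'(\xi_{ij}^\top x)\big((\xi_{ij})_k-(\xi_{ij})_{k'}\big)\Big],$$

where $i$ is drawn from $y$, $j$ is uniform, and $k'$ is drawn from $x$. Estimate the first factor by Lemma 2 with $\varphi=\phi_{ij}'$, independently of $k'$. The second factor is at most 2 in absolute value, so the product is a probe.

All draws from $x$ and $y$ use the trees of partial sums. The averages in (8) can be formed at the end of a run. A weight is constant between consecutive probes of its coordinate. Its contribution over that stretch is therefore the weight times a difference of prefix sums of $1/\|w'\|_1$ or $1/\|w''\|_1$. A run takes total time $\tilde O(M+\theta^{-2}+V(\sigma))$.

**Bounding $V(\sigma)$.** Let $x^*$ attain $V_\varepsilon^P$, and let $(y^*,b^*)$ attain $V_\varepsilon^D$. Put $z^*=(x^*,y^*,b^*,H)$ and $s^*=s(z^*)+\varepsilon\mathbf 1$. Then $s^*>0$ and $V(s^*)=V_\varepsilon^P+V_\varepsilon^D$. By (4) and (14),

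$$\pi(z^*)^\top\sigma\le2\theta+\pi(z^*)^\top s(\bar z)\le2\theta-\pi(\bar z)^\top s(z^*)\le2\theta+2\varepsilon.$$

By (5), $w^{(t)}\le W\pi(z^{(t)})$. By (5) and (6), $\frac1T\sum_ts(z^{(t)})\ge-\sigma$. Using (14) again,

$$\frac1T\sum_tw^{(t)\top}s^*\le W\Big(2\varepsilon-\pi(z^*)^\top\frac1T\sum_ts(z^{(t)})\Big)\le W(4\varepsilon+2\theta)=O(q),$$

because $\theta>\varepsilon/8$. The entries of $s^*$ are at most 13, so initially $V(\sigma)=M=O(V(s^*))$. By (9), $V(\sigma)=O(q^2V(s^*))$ in every run.

There are $O(\log(2/\varepsilon))$ runs, and $\theta^{-2}=O(V_\varepsilon^P)$ in each. This gives the claimed time.

**Output.** At termination, $s(\bar z)\ge-\varepsilon\mathbf 1/8$. Hence

$$\mathcal P(r;\bar x)\le\bar h+\varepsilon/8,\qquad \mathcal D(\bar y)\ge\min_k\bar b_k\ge\bar h-\varepsilon/8.$$

Both $H$ and $F(\bar x,\bar y)$ lie between $\mathcal D(\bar y)$ and $\mathcal P(r;\bar x)$. A median of means of $\tilde O(\varepsilon^{-2})$ probes gives an estimate $\hat F$ within $\varepsilon/4$ of $F(\bar x,\bar y)$, except with probability $\delta/10$. Then $\bar x$, $\bar y$, $L=\hat F-\varepsilon/2$ and $U=\hat F+\varepsilon/2$ satisfy (11).

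The total failure probability is at most $\delta/10+\sum_N\delta/(2N^2)<\delta$. ∎

## Appendix F. Proof of Theorem 3

A *sign sequence with mean $a$* is a uniformly random element of $\{\pm1\}^Q$ with average $a$. In each argument we cut the algorithm off after a fixed number of accesses and then take $Q$ large. Given the signs seen so far, the conditional mean of an unseen sign is then arbitrarily close to $a$.

Two signs with means $a$ and $a'$, where $|a'|\le0.8$, have Kullback-Leibler divergence at most

$$(a-a')^2/(1-a'^2)\le3(a-a')^2.\tag{15}$$

It suffices to prove each bound for a random data set, since some fixed data set then attains it.

**(a)** The case $m=0$ is trivial. Replace each data point of each constraint by $Q$ copies, and add $\zeta/2$ to the loss of each copy. For each original point, let the signs $\zeta$ form an independent sign sequence with mean zero. The functions $f_i$ are unchanged, and Assumption 2(a) still holds. Call this distribution $P$.

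We may assume that the algorithm touches at most $V_\varepsilon$ points in expectation. Let $\hat x$ be its output, and let $\mathcal G$ be the event that $\hat x$ is feasible and $\varepsilon$-optimal for the original functions. Put

$$\bar x=\mathbb E_P[\hat x\mid\mathcal G],\qquad s_i(x)=r_i-f_i(x),\qquad \Delta_i=3\max\{s_i(\bar x),V_\varepsilon^{-1/2}\}.$$

By convexity, $\bar x$ is feasible and $\varepsilon$-optimal. Either one of the maxima is attained by its second argument, or (3) applies to $\bar x$. In both cases,

$$\sum_i\Delta_i^{-2}\ge V_\varepsilon/9.\tag{16}$$

Concavity gives $\mathbb E_P[s_i(\hat x)\mid\mathcal G]\le\Delta_i/3$. Let $E_i$ be the event that $\mathcal G$ holds, $s_i(\hat x)<\Delta_i$, and at most $10V_\varepsilon$ points are touched. Two applications of Markov's inequality give

$$P(E_i)\ge0.9\cdot\tfrac23-0.1=0.5.$$

Suppose $\Delta_i\le1/4$. Define $P_i$ by giving the sign sequences of constraint $i$ a mean in $[2\Delta_i,3\Delta_i]$. This raises $f_i$ by at least $\Delta_i$ everywhere. On $E_i$ the output is now infeasible, so $P_i(E_i)\le0.1$.

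By Pinsker's inequality, the two laws of the truncated transcript have divergence at least $2(0.4)^2=0.32$. Let $N_i$ be the number of points touched in constraint $i$. For large $Q$, each of their signs has conditional means under $P$ and $P_i$ that differ by at most $4\Delta_i$. By (15) and the chain rule, the divergence is at most $48\Delta_i^2\,\mathbb E_PN_i$. Thus $\mathbb E_PN_i\ge\Delta_i^{-2}/150$.

The indices with $\Delta_i>1/4$ contribute at most $16m$ to (16). Summing over the others gives

$$\sum_i\mathbb E_PN_i\ge V_\varepsilon/1350-m.$$

**(b)** Take linear losses and all levels equal to zero. Represent $g_i$ by $Q$ data points whose $k$th entries are $A_{ik}+\zeta/2$. Use an independent mean-zero sign sequence for each pair $(i,k)$.

Repeat the argument of (a), counting entries and using $V_\varepsilon^P$ in place of $V_\varepsilon$. Now $\mathcal G$ is the event that the output satisfies (11) for $A$, and $s_i(x)=H+\varepsilon-(Ax)_i$. On $\mathcal G$ we have $U\le H+\varepsilon$ and $s_i(\hat x)\ge0$.

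The alternative $P_i$ raises all sign sequences of row $i$, and so raises $g_i$ by at least $\Delta_i$. On $E_i$, the new value of $g_i(\hat x)$ exceeds $H+\varepsilon\ge U$, so the output is wrong. As before, at least $V_\varepsilon^P/1350-(m+1)$ entries are read in expectation.

For the columns, use $s_k(y)=(A^\top y)_k-H+\varepsilon$. The vector $A^\top y$ is a minorant for $y$, and $L\ge H-\varepsilon$ on $\mathcal G$. Lowering column $k$ by at least $\Delta_k$ falsifies $L\le\mathcal D(\hat y)$ on $E_k$. This gives the bound $V_\varepsilon^D/1350-d$. Averaging the two bounds proves (b).

**(c)** Write $x=(x_0,x')$, and let $\mathcal X=\{|x_0|\le1/2,\ \|x'\|_2\le1/2\}$. Take $f_0(x)=x_0$ and $r_1=0$. Set $\nu=80\beta\varepsilon\le0.4$, and draw $\chi\in\{\pm1\}^{d-1}$ uniformly.

The constraint has linear losses and $Q$ data points $\big(-\beta,\ \zeta/(2\sqrt{d-1})\big)$. Column $k$ of the signs is an independent sign sequence with mean $\nu\chi_k$. Then

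$$f_1(x)=\frac{\nu\,\chi^\top x'}{2\sqrt{d-1}}-\beta x_0.$$

The first term has minimum $-20\beta\varepsilon$. Hence $f^*=-20\varepsilon$ and $\gamma_\varepsilon=\beta\varepsilon/(1+\beta)$.

At a feasible $\varepsilon$-optimal point, the first term is at most $-19\beta\varepsilon$. By Cauchy-Schwarz, $\chi_kx_k'<0$ for at least a fraction $(19/20)^2>0.9$ of the coordinates.

We may assume that the algorithm reads at most $d/\nu^2$ entries in expectation. Cut it off after $10d/\nu^2$ entries, returning zero in that case. It still succeeds with probability at least $0.8$. The probability that $\chi_k\hat x_k'<0$, averaged over $k$, is therefore at least $0.72$.

Let $N_k$ count the entries read in column $k$. Fix the other coordinates of $\chi$ and compare the two values of $\chi_k$. The chain rule, (15), Pinsker's inequality and Jensen's inequality give

$$\Pr[\chi_k\hat x_k'<0]\le\tfrac12+O\big(\nu\sqrt{\mathbb EN_k}\big).$$

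Averaging over $k$ and applying Cauchy-Schwarz yields $\sum_k\mathbb EN_k=\Omega(d/\nu^2)=\Omega(d/\gamma_\varepsilon^2)$. ∎
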